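# How Small Can the Regularizer Be? A Phase Transition in the Estimation of Concept Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xia measure concept shift through the entropic optimal coupling of the covariates for the Euclidean distance cost, and estimate it from two samples of size $n$. They recommend a small regularizer $\beta$, but their guarantee needs $n\gg\beta^{-d}$. We determine the joint limit $n\to\infty$, $\beta\to0$ in every dimension $d\ge6$, for bounded, compactly supported densities whose shift moves every point by a fixed positive distance. If $\beta n^{2/(d-1)}\to b\in[0,\infty]$, the empirical coupling converges to a deterministic solution $\gamma_b$ of Monge's problem. These solutions form a continuous curve. Its endpoint $\gamma_\infty$ is the entropic Monge plan of Nutz and Zhong, and its other points are described by a Poisson matching problem on each transport ray. The two endpoints can differ, so the limits in $n$ and $\beta$ do not commute. Consequently, $n\beta^{(d-1)/2}\to\infty$ is necessary and sufficient for the concept shift estimator to be consistent over this class. We also obtain the exact bias of the covariate shift estimator in all regimes.

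## 1. Introduction

When the source and target covariates have different supports, their conditional label laws cannot be compared at the same point. Chen and Xia (2026) compare them at points paired by an optimal coupling of the covariates. This gives an error bound with a covariate (X) shift term and a concept (Y|X) shift term, both computable from data.

The cost in their theory is the distance itself, because the bound rests on Lipschitz continuity. For this cost, optimal couplings are far from unique, and different ones give different concept shifts. An entropic regularizer $\beta>0$ restores uniqueness. The X shift grows with $\beta$, so $\beta$ should be small. Two questions follow.

- **Sample size.** How small can $\beta$ be before the estimator stops estimating the population concept shift?
- **Limit.** What does it estimate below that point, and does it converge at all?

Our answers rest on one observation. Optimal transport moves mass along disjoint segments, called rays, and is indifferent to the pairing within a ray. Regularization spreads mass over a distance $\sqrt\beta$ across the rays. Sampling forces a spread of $n^{-1/(d-1)}$, the spacing between rays through sample points. Each effect selects a pairing, and the two selections differ.

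**Contributions.**

- We construct a family $(\gamma_b)_{b\in[0,\infty]}$ of optimal couplings. It describes every joint limit of the empirical coupling, including $\beta=0$ (Theorem 4.1).
- We show that $\gamma_0\ne\gamma_\infty$ can occur for smooth densities with disjoint supports (Proposition 3.4).
- We prove that $n\gg\beta^{-(d-1)/2}$ is the exact consistency threshold for the Y|X shift estimator (Theorem 4.2).
- We identify the leading bias of the plug-in X shift estimator, and show that the sample-splitting correction of Chen and Xia overcorrects at $\beta=0$ (Corollary 4.3).

Section 2 gives the setting, Section 3 constructs the couplings, and Section 4 states the statistical results. The proofs are in Appendix C.

## 2. Preliminary

### 2.1 Problem Setup

Let $\mu=\mathcal D_X^S$ and $\nu=\mathcal D_X^T$ be the covariate laws on $\mathbb R^d$, and put $k=d-1$. For finite measures write $H(\gamma|K)=\int\log(d\gamma/dK)\,d\gamma$, with value $+\infty$ unless $\gamma\ll K$. Set

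$$W_\beta(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int|x-y|\,d\gamma+\beta H(\gamma|\mu\otimes\nu),$$

with minimizer $\gamma^*_\beta$ for $\beta>0$. We write $W_{\rm M}$ for the unregularized value, the 1-Wasserstein distance.

Let $\mu_n,\nu_n$ be the empirical measures of independent samples of size $n$, and let $\hat\gamma_{n,\beta}$ be a minimizer for $W_\beta(\mu_n,\nu_n)$. Labels lie in a compact metric space $(\mathcal Y,\rho_{\mathcal Y})$. The concept shift of a coupling $\gamma$, and its estimator, are

$$S_{Cpt}^\gamma=\int W_{\rm M}\big(\mathcal D^S_{Y|x},\mathcal D^T_{Y|y}\big)\,d\gamma(x,y),\qquad \hat S_{Cpt}=\sum_{i,j}\rho_{\mathcal Y}\big(Y_i^{(S)},Y_j^{(T)}\big)(\hat\gamma_{n,\beta})_{ij}.$$

**Assumption 2.1.** The dimension satisfies $d\ge6$. The laws $\mu,\nu$ have bounded densities $f_S,f_T$ with compact supports. Some $W_{\rm M}$-optimal coupling $\gamma^\delta$ moves every point by at least $\delta>0$.

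**Remark.** The last condition holds whenever the supports are disjoint. It also holds when $\nu$ is a nonzero translate of $\mu$, however much the supports overlap. Assumption 2.1 is in force throughout.

### 2.2 Existing Theory

The stability lemma of Chen and Xia bounds the distance between $\hat\gamma_{n,\beta}$ and $\gamma^*_\beta$ by a quantity of order $(n^{-1/d}/\beta)^{1/2}$. Nutz and Zhong (2026) prove that $\gamma_\beta^*$ converges as $\beta\to0$, for Lipschitz densities with disjoint supports. Their result allows marginal errors of size $o(\beta)$ in $W_{\rm M}$. Applied to samples, both results require $n\gg\beta^{-d}$.

### 2.3 Transport Rays

Let $u$ be a 1-Lipschitz Kantorovich potential. A coupling is optimal exactly when it is concentrated on the zero set of

$$r(x,y)=|x-y|-u(y)+u(x)\ge0.$$

Fix a closed ball $\Omega$ containing both supports in its interior. A *ray* is a maximal segment in $\Omega$ along which $u$ increases at unit speed. An interior point of a ray lies on no other ray (Caffarelli, Feldman and McCann, 2002). Let $\vartheta(x)$ be the distance from $x$ to the nearer end of its ray.

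**Lemma 2.2 (Ray Coordinates).** The rays of length at least $\delta$ can be labeled by a finite disjoint union $A$ of bounded Borel subsets of $\mathbb R^k$, called charts, with the following properties. For $s$ in an open interval $I_a$, let $Z(a,s)$ be the point of ray $a$ where $u=s$. On each chart, $Z$ has a Lipschitz extension. Define

$$L_a(s)=D_aZ(a,s),\qquad J_a=\det(L_a^\top L_a)^{1/2},\qquad Q_a(s,t)=\frac{L_a(s)^\top L_a(t)}{2(t-s)},$$

and let $\mu_a=f_S(Z)J_a\,ds$ and $\nu_a=f_T(Z)J_a\,ds$ on $I_a$.

(a) We have $\mu=\int Z(a,\cdot)_\#\mu_a\,da$, and likewise for $\nu$. The measures $\mu_a,\nu_a$ have equal masses for almost every $a$.

(b) For almost every $a$ and all $s<t$ in $I_a$, the matrix $Q_a(s,t)$ is symmetric and positive definite. Locally uniformly in $v,v'$, for points on labeled rays,

$$r\big(Z(a+\varepsilon v,s),Z(a+\varepsilon v',t)\big)=\varepsilon^2(v-v')^\top Q_a(s,t)(v-v')+o(\varepsilon^2).$$

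(c) We have $\det Q_a=J_a(s)J_a(t)(2(t-s))^{-k}$ and $\|Q_a^{-1}\|\le C/J_a(s)+C/J_a(t)$.

(d) Let $x,y$ have labels $a,a'$ in one chart. Then $r(x,y)\ge C^{-1}\min(\vartheta(x),\vartheta(y))|a-a'|^2$. If $u(y)-u(x)\ge\delta/2$, then also $r(x,y)\le C|a-a'|^2$.

(e) We have $\nu\{y:r(x,y)\le t\}\le C(t/\vartheta(x))^{k/2}$, and the same bound holds with the roles of the two points exchanged. Moreover $(\mu+\nu)\{\vartheta\le t\}\le Ct$.

## 3. Theoretical Results

### 3.1 A Matching Problem on Each Ray

Fix a ray $a$. Let $\omega$ consist of two independent Poisson processes on $\mathbb R^k\times I_a$. The *red* points $x=(v,s)$ have intensity $dv\otimes\mu_a$, and the *blue* points $y=(v',t)$ have intensity $dv'\otimes\nu_a$. We call $v$ the position and $s$ the mark. Put

$$c(x,y)=(v-v')^\top Q_a(s,t)(v-v')\ \text{ if }s<t,\qquad c(x,y)=\infty\ \text{ otherwise}.$$

**Definition 3.1 (Stationary Plan).** A stationary plan is a doubly stochastic kernel $m(x,y)$ between red and blue points that is a translation-equivariant measurable function of $\omega$. Its energy at temperature $b\ge0$, and its mark law, are

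$$\mathcal E_b(m)=\mathbb E\sum_{x:\,v\in[0,1]^k}\sum_y(c+b\log m)\,m,\qquad \pi_m(g)=\mathbb E\sum_{x:\,v\in[0,1]^k}\sum_y g(s,t)\,m.$$

**Theorem 3.2 (Well-Definedness).** For almost every $a$ and every $b\in[0,\infty)$, the minimum $e_b(a)$ of $\mathcal E_b$ is finite and attained. All minimizers have the same mark law $\pi_{a,b}\in\Gamma(\mu_a,\nu_a)$.

**Remark.** For $b>0$, uniqueness comes from strict convexity. At $b=0$ the problem is linear, and we have to exclude two ground states that differ along infinite alternating paths.

### 3.2 The Selected Couplings

Write $Z_a=Z(a,\cdot)$, and define the finite measures

$$K_a=\Big(\int_{\mathbb R^k}e^{-c}\,dv'\Big)\mu_a\otimes\nu_a,\qquad K=\int(Z_a\times Z_a)_\#K_a\,da.$$

**Definition 3.3 (Selected Couplings).** For $b<\infty$, set

$$\gamma_b=\int(Z_a\times Z_a)_\#\pi_{a,b}\,da,\qquad E_b=\int e_b(a)\,da.$$

Let $\gamma_\infty$ be the unique minimizer of $H(\cdot|K)$ over $\Gamma(\mu,\nu)$, and let $E_\infty$ be the minimum. We show in Appendix C.6 that it is finite.

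**Remark.** Every $\gamma_b$ moves mass forward along rays, so it is $W_{\rm M}$-optimal. By Lemma 2.2(c), on each ray $\gamma_\infty$ minimizes $H(\pi|\mu_a\otimes\nu_a)-\frac k2\int\log(t-s)\,d\pi$ among couplings with $s<t$. This is the definition of the entropic Monge plan in Nutz and Zhong (2026).

**Proposition 3.4 (Sampling and Entropy Select Differently).** For every $d\ge6$, there are smooth densities with disjoint compact supports, and deterministic binary labels, such that $S_{Cpt}^{\gamma_0}\ne S_{Cpt}^{\gamma_\infty}$.

## 4. Statistical Results

### 4.1 The Joint Limit

**Theorem 4.1 (Phase Transition).** Let $\beta_n\ge0$, $\beta_n\to0$, and $\beta_nn^{2/(d-1)}\to b\in[0,\infty]$. Then $\hat\gamma_{n,\beta_n}\to\gamma_b$ weakly, in probability. Moreover,

$$W_{\beta_n}(\mu_n,\nu_n)-W_{\rm M}(\mu,\nu)=\begin{cases}\beta_n\log n+(E_b+o_P(1))\,n^{-2/(d-1)},&b<\infty,\\[2pt] \frac{d-1}2\beta_n\log(1/\beta_n)+(E_\infty+o_P(1))\,\beta_n,&b=\infty.\end{cases}$$

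The map $b\mapsto\gamma_b$ is weakly continuous on $[0,\infty]$, and $\gamma_\beta^*\to\gamma_\infty$ as $\beta\to0$.

**Remark.** Every sequence $\beta_n\to0$ has a subsequence of this form, so the theorem lists all possible limits. Sending $\beta\to0$ first and then $n\to\infty$ gives $\gamma_0$. The opposite order gives $\gamma_\infty$.

### 4.2 Estimation of Y|X Shift

Let $F(x,y)=\iint\rho_{\mathcal Y}\,d\mathcal D^S_{Y|x}\,d\mathcal D^T_{Y|y}$. Then $\int F\,d\gamma$ equals $S^\gamma_{Cpt}$ plus the label-noise term $\varDelta$ of Chen and Xia, which vanishes under deterministic labeling.

**Theorem 4.2 (Exact Consistency Threshold).**

(a) In the setting of Theorem 4.1, $\hat S_{Cpt}\to\int F\,d\gamma_b$ in probability, for arbitrary measurable conditional label laws.

(b) Let $\beta_n>0$ tend to zero. Then $\hat S_{Cpt}-S_{Cpt}^{\gamma^*_{\beta_n}}\to0$ in probability, for all pairs satisfying Assumption 2.1 and all deterministic labelings, if and only if

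$$n\,\beta_n^{(d-1)/2}\to\infty.$$

**Remark.** The sample size needed is less than the square root of the earlier requirement $\beta^{-d}$. Below the threshold, the estimator still converges, but to the concept shift of a coupling that can differ from the intended one.

### 4.3 Estimation of X Shift

The debiased estimator $W^{deb}$ of Chen and Xia splits both samples in half. Its square is the absolute difference between the mean squared cross-domain distance and the mean squared within-domain distance.

**Corollary 4.3 (Overcorrection).** Let $\beta=0$. The plug-in error is $(E_0+o_P(1))n^{-2/(d-1)}$, with $E_0>0$. There is $c_0>0$ such that $W^{deb}\le W_{\rm M}(\mu,\nu)-c_0n^{-2/d}$ with probability tending to one.

**Remark.** For a fixed shift, the correction therefore makes the error polynomially larger, and it underestimates a term in an upper bound on risk.

## 5. Conclusion

The empirical coupling behind the concept shift estimator has a phase transition at $\beta\asymp n^{-2/(d-1)}$. Entropy selects the limit above this scale, sampling selects it below, and a continuous family joins the two. Our proof does not cover $d\le5$, where fluctuations of order $n^{-1/2}$ are no longer negligible, nor unequal sample sizes or unbounded supports. It gives no convergence rate, and no closed form for $\gamma_b$ at finite $b$.

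## Appendix A. Related Work

The closest work is that of Nutz and Zhong (2026), who settled entropic selection for the distance cost in all dimensions $d\ge2$. Aryan and Ghosal (2025) obtained a related ray-wise description, and Di Marino and Louet (2018) treated the line. The plan $\gamma_\infty$ and the form of the population expansion come from this line of work.

| Result | Regime for samples | Limit |
|---|---|---|
| Chen and Xia (2026) | $n\gg\beta^{-d}$ | tracks $\gamma_\beta^*$ |
| Nutz and Zhong (2026) | $n\gg\beta^{-d}$, $\beta\to0$ | $\gamma_\infty$ |
| This paper | every $\beta_n\to0$, including $\beta_n=0$ | $\gamma_b$ |

For smooth costs, Chizat et al. (2020) and Manole and Niles-Weed (2024) obtain the rate $n^{-2/d}$ from the metric entropy of semiconcave potentials. We use their argument on a hyperplane crossing the rays. Kato and Wang (2026) study worst-case rates under a lower bound on the distance.

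Matching within boxes and treating the excess separately follows Barthe and Bordenave (2013). Stationary optimal transport was developed by Huesmann and Sturm (2013). Xu (2026) and Huesmann and Wachtel (2026) identify the limits under different boundary conditions for unmarked costs. Our costs are marked, degenerate and sometimes infinite, so we give a separate dual argument.

The zero-temperature proof uses joint limits of perturbed ground states, as in Aizenman and Wehr (1990), and an isolation argument in the spirit of Mulmuley, Vazirani and Vazirani (1987). Krishnan and Ray (2024) exclude infinite alternating paths for a monomer-dimer model with independent weights.

## Appendix B. Technical Tools

**(T1)** (Fournier and Guillin, 2015.) For $n$ independent points from any law on $[0,R]^k$ and $1\le q<k/2$, the empirical measure has expected $q$-th power Wasserstein error at most $CR^qn^{-q/k}$.

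**(T2)** (Bronshtein, 1976.) Uniformly bounded, uniformly Lipschitz convex functions on a $k$-dimensional cube have sup-norm metric entropy $O(\eta^{-k/2})$ at scale $\eta$.

**(T3)** (Demange, 1982; Leonard, 1983.) In a finite bipartite graph with gains $w$, let $\mathrm{OPT}$ be the maximum gain of a partial matching. There are $\varphi,\psi\ge0$ with $\varphi(x)+\psi(y)\ge w(x,y)$ and $\sum\varphi+\sum\psi=\mathrm{OPT}$, such that $\varphi(x)$ is the decrease in $\mathrm{OPT}$ caused by deleting $x$.

**(T4)** (Moore bound.) A loopless multigraph with $V$ vertices and more than $V^{1+1/k}+V$ edges has a cycle of length at most $2k$.

**(T5)** For a bounded cost, entropic potentials oscillate no more than the cost does. Hence the optimal value is Lipschitz in the marginals in total variation, uniformly in $\beta$. Its expectation is nonincreasing in $n$ and at least the population value. This follows by averaging couplings over subsamples or samples, using joint convexity of $H$.

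We put $T_b(z)=be^{z/b-1}$ for $b>0$. We put $T_0(z)=0$ for $z\le0$ and $T_0(z)=\infty$ otherwise. For numbers $p\ge0$, and for measures $m$ of mass at most one,

$$pz\le bp\log p+T_b(z),\qquad H(m|K')\ge-1-\log(1+|K'|).\tag{1}$$

## Appendix C. Full Proofs

### C.1 Proof of Lemma 2.2

**Step 1: charts.** Choose finitely many hyperplanes such that each ray of length at least $\delta$ crosses one of them at distance at least $\delta/4$ from its ends, with normal direction component at least $1/2$. Label the ray by its crossing point $a$ with the first such hyperplane, and let $e(a)$ be its direction.

Comparing with the points $a\pm\delta e(a)/4$ gives

$$|u(z)-u(a)-e(a)\cdot(z-a)|\le C|z-a|^2\quad\text{for all }z.\tag{2}$$

Thus $e$ is Lipschitz on each chart. Whitney's theorem gives $U\in C^{1,1}$ on the hyperplane, agreeing with $u$ on the chart, whose gradient there is the tangential part of $e$. Extend $e$ near the chart as the unit field with tangential part $\nabla U$. Then $Z(a,s)=a+(s-U(a))e(a)$ is Lipschitz, and $e\cdot d_aZ=0$.

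The ray ends are Lipschitz images of graphs over $A$, hence null. The area formula gives the disintegrations in (a) and the last bound in (e). The masses agree because $\gamma^\delta$ preserves labels.

**Step 2: bounds on $r$.** Suppose $\vartheta(x),\vartheta(y)\ge\vartheta$. The Lipschitz bound for $u$ between $x-\vartheta e(x)$ and $y+\vartheta e(y)$ shows that the triangle inequality for the vectors $\vartheta e(x)$, $y-x$, $\vartheta e(y)$ has defect at most $r(x,y)$.

For vectors $z_i$ with directions $e_i$, whose sum has direction $\bar e$, this defect equals $\frac12\sum|z_i||e_i-\bar e|^2$. So within $\Omega$ the two lines are at distance $O(\sqrt{r/\vartheta})$, which gives the lower bound in (d). Using only the first two vectors places $y$ within $O(\sqrt{r/\vartheta(x)})$ of the line through $x$. This gives (e).

For the upper bound in (d), write $y-x=(t-s)e(a)+z$ with $z=Z(a',t)-Z(a,t)$. Then $|z|\le C|a-a'|$, and (2) gives $|e(a)\cdot z|\le C|a-a'|^2$. Finally, $r\le e(a)\cdot z+|z|^2/(2(t-s))$.

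**Step 3: expansion.** Take $a$ where $\nabla U$ is differentiable, and shift the marks so that $U(a)=0$. Let $P$ project the hyperplane onto $e(a)^\perp$. Since $P^\top De=D^2U$, we have $De=SP$ with $S$ symmetric and bounded. Hence $L_a(s)=(I+sS)P$.

Integrate the identity $e(a)\cdot d_aZ=-(e-e(a))\cdot d_aZ$ by parts along a segment. The $e(a)$-component of $Z(a+\varepsilon v,s)-Z(a,s)$ is then $-\frac{\varepsilon^2}2L_a(s)v\cdot De\,v+o(\varepsilon^2)$. Therefore $2r/\varepsilon^2$ tends to

$$\frac{|L_a(t)v'-L_a(s)v|^2}{t-s}-L_a(t)v'\cdot De\,v'+L_a(s)v\cdot De\,v.$$

In an eigenbasis of $S$, this equals $2(v-v')^\top Q_a(v-v')$.

Almost every $a$ is a density point of $A$ at which the ends of $I_a$ are approximately continuous. There, (d) gives $Q_a(s,t)>0$ for all $s<t$ in $I_a$. So $I+sS$ is invertible on $I_a$, and positive by continuity. Part (c) follows from

$$(t-s)(I+sS)^{-1}(I+tS)^{-1}=t(I+tS)^{-1}-s(I+sS)^{-1}.\qquad\square$$

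**Colors.** Partition space into cubes of diameter at most $\delta/4$. A *color* is a pair $(D,D')$ of cubes charged by $\gamma^\delta$. The marginals of the restrictions of $\gamma^\delta$ split $\mu$ and $\nu$ into finitely many colored parts, and we color points independently according to this splitting.

Each color has equal red and blue mass on almost every ray. For $x\in D$ and $y\in D'$ we have $u(y)-u(x)\ge\delta/2$. In particular, $c\le C|v-v'|^2$ within a color.

### C.2 The Stationary Problem

Fix $a$, $b<\infty$, $h\ge0$, and a continuous function $g(s,t)\in[0,1]$. Let $e(h)=\inf_m\{\mathcal E_b(m)+h\pi_m(g)\}$. For the points with positions in $[0,R]^k$, define

$$V_{\lambda,R}(h)=R^{-k}\,\mathbb E\min_m\Big\{\sum(c+hg+b\log m)m+\lambda\cdot(\text{unmatched red mass})\Big\},$$

where $m$ ranges over substochastic kernels.

**Lemma C.1.** The infimum $e(h)$ is finite and attained, and

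$$\limsup_{R\to\infty}V_{\lambda,R}(h)\le e(h)=\lim_{\lambda\to\infty}\liminf_{R\to\infty}V_{\lambda,R}(h).$$

If $g_-$ is the least value of $\pi_m(g)$ among minimizers at $h=0$, then $e(h)=e(0)+hg_-+o(h)$ as $h\downarrow0$.

*Proof.* Lemma 2.2(c) and boundedness of the densities give, uniformly in $a$,

$$\iiint T_b(-c/2)\,dv'd\mu_ad\nu_a\le C,\qquad\int J_a^{-1}\,d(\mu_a+\nu_a)\le C.\tag{3}$$

By (1), energies are bounded below, and bounded energy implies bounded mean cost. Since $|v-v'|^2\le\|Q_a^{-1}\|c$, Cauchy–Schwarz then bounds the mean displacement $|v-v'|$.

Equivariant substochastic kernels form a weak-* compact subset of $L^\infty$ of the Campbell measure of red-blue pairs. The displacement bound prevents loss of mass. The energy is convex and lower semicontinuous, because $(c+b\log m)m+T_b(-c)\ge0$.

Restricting a stationary plan to a box gives the first inequality. Conversely, average a box optimizer over all translates of the box. This gives an equivariant kernel of no larger energy, by convexity.

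The box values are bounded as $R\to\infty$, uniformly in $\lambda$, by the elementary part (a) of Lemma C.2 below. So the unmatched mass is $O(1/\lambda)$. A weak limit as $\lambda\to\infty$ is then a stationary plan, which proves the equality. Compactness also gives attainment and the expansion in $h$. $\square$

These formulas show that $e_b(a)$, and the mark law once it is unique, are measurable in $a$.

### C.3 Proof of Theorem 3.2

For $b>0$, the energy is strictly convex. Let $b=0$, and suppose that $\pi_m(g)$ ranges over $[g_-,g_+]$ on minimizers, with $g_-<g_+$.

**Step 1: two ground states.** By Lemma C.1, choose $h_n\downarrow0$ and $\lambda_n,R_n\to\infty$ such that $V_{\lambda_n,R_n}(0)\ge e(0)-o(h_n)$, and $V_{\lambda_n,R_n}(h_n)\le e(h_n)+o(h_n)$ for both $g$ and $1-g$. Let $M_n,M_n'$ be the optimal partial matchings for these two perturbations. Thus $M_n$ maximizes the gain $w=\lambda_n-c-h_ng$.

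Almost surely, distinct matchings have distinct gains, since the difference is a nonconstant polynomial in the positions.

View the system from a typical red point $x_0$. By Mecke's formula, $x_0$ is a uniform point added to a Poisson process. Edge lengths are tight, and the unmatched fraction vanishes. Along a subsequence we obtain the Palm version of a stationary triple $(\omega,M,M')$, where $M,M'$ are perfect matchings. Local statements pass to the limit, because the law of the points in a bounded window is asymptotically fixed and the matchings are discrete data on them.

The conditional expectation of a stationary matching given $\omega$ is a stationary plan. So $M$ and $M'$ both have cost $e(0)$, and their $g$-values are $g_-$ and $g_+$.

Put $\Pi=M'^{-1}M$, $x_j=\Pi^jx_0$, and $y_j=Mx_j=M'x_{j+1}$. Re-rooting by $\Pi$ preserves the Palm law, and its displacement has finite mean.

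We may switch between $M$ and $M'$ on any invariantly chosen family of orbits. By optimality, the orbit average of $c(x,M'x)-c(x,Mx)$ is therefore zero. Likewise, the orbit average $\rho$ of $g(x,M'x)-g(x,Mx)$ is nonnegative, and it has positive mean. A finite orbit of length at least two would be an exact tie, so orbits with $\rho>0$ are infinite.

**Step 2: isolation.** Call an edge $\Lambda$-regular if $s<t$, $|v-v'|\le\Lambda$ and $\|Q_a(s,t)\|\le\Lambda$. The matched edges at the root are $\Lambda$-regular with probability close to one for large $\Lambda$.

In the finite system, compare the best matching that contains $(x_0,y)$ with the best that contains $(x_0,y')$. Their gains differ by $c(x_0,y')-c(x_0,y)$ plus a term independent of the position of $x_0$. For $y\ne y'$, this is a nonconstant polynomial in that position.

Condition on the other points, the mark of $x_0$, and its unit cube. The probability that the polynomial lies in an interval of length $\eta$ tends to zero with $\eta$, uniformly over intervals. There are finitely many regular edges, with a law not depending on $n$. We obtain two facts.

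- **(I1)** For fixed $\Lambda$, with probability tending to one as $n\to\infty$ and then $\eta\to0$, every matching that uses a $\Lambda$-regular edge at the root outside $M_n$ has gain below $\mathrm{OPT}-\eta$.
- **(I2)** With probability tending to one as $n\to\infty$ and then $z\to0$, moving the root by $z$ changes neither $M_n$ nor $M_n'$.

For (I2), note that the root's partner determines the rest of the optimum, and that the moved system has asymptotically the same law. By a union bound, (I1) holds at all red points in a fixed window.

**Step 3: deleting the root.** Take $\varphi,\psi$ from (T3), and let $\sigma=\varphi+\psi-w\ge0$ be the slack. It vanishes on $M_n$. Its sum over $M_n'$ is at most $2h_n$ times the number of red points. So the slacks of $M_n'$ near the root tend to zero in probability. In the limit, for any cyclic list of edges $(x^i,y^i)\in M\cup M'$,

$$\sum_i\big[c(x^{i+1},y^i)-c(x^i,y^i)\big]\ge0.\tag{4}$$

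Let $N_x$ be the optimal matching after deleting $x$. We claim that if $x_1\ne x_0$, then with probability tending to one,

$$N_{x_0}=N_{x_1}-(x_0,y_0)+(x_1,y_0).\tag{5}$$

By complementary slackness, the edges of $N_{x_1}$ have zero slack. By uniqueness, $N_{x_1}$ differs from $M_n$ along one alternating path from $x_1$. Suppose this path used $(x_0,y_0)$. Closing it with $(x_1,y_0)$ would give a matching of gain $\mathrm{OPT}-\sigma(x_1,y_0)$, contrary to (I1). Hence $(x_0,y_0)\in N_{x_1}$.

The right side of (5) is then a matching of $\omega-x_0$ whose gain is within $\sigma(x_1,y_0)$ of the optimum. Applying (I1) to the Poisson system $\omega-x_0$ gives $(x_1,y_0)\in N_{x_0}$. After the displayed edges are removed, $N_{x_0}$ and $N_{x_1}$ are both optimal for the same remaining points. This proves (5).

Now include $N=N_{x_0}$ in the limit. The pair $(\omega-x_0,N)$ is the stationary version of $(\omega,M)$. Iterating (5) shows that on an infinite orbit, $Nx_j=M'x_j$ for all $j\ge1$.

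**Step 4: orbits with $\rho>0$ have zero density.** On $\{\rho>0\}$, modify $N$ by matching $x_j$ to $y_j$ for all $j\ge1$. Call the result $\tilde N$. It is a matching of $\omega-x_0$.

Let $B_L$ be the centered cube of side $L$. Put $f=c+hg$ and $\Theta_L=L^{-k}\rho\,\#\{j\ge1:x_j\in B_L\}$. The function

$$\mathbf 1_{\rho>0}\big(f(x,M'x)-f(x,Mx)\big)-h\rho$$

has orbit average zero. It is therefore an $L^1$ limit of coboundaries $q-q\circ\Pi$ with $q$ bounded. Summed over the forward orbit in $B_L$, a coboundary telescopes to the crossings of $\partial B_L$, which number $O_P(L^{k-1})$. The spatial ergodic theorem controls the $L^1$ remainder. Hence

$$L^{-k}\sum_{x\in B_L}f(x,\tilde Nx)=L^{-k}\sum_{x\in B_L}f(x,Nx)-h\Theta_L+o_P(1).$$

Keep the edges of $\tilde N$ that lie inside $B_L$ and have $f\le\lambda$. They form a competitor for $V_{\lambda,L}(h)$, and all normalized sums involved are uniformly integrable. Lemma C.1 gives

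$$e(h)\le e(0)+hg_--h\limsup_L\mathbb E\Theta_L.$$

Letting $h\downarrow0$ shows that $\mathbb E\Theta_L\to0$. By mass transport the backward orbit has the same expected count, so

$$\mathbb E\big[\rho\,\#\{j\in\mathbb Z:x_j\in B_L\}\big]=o(L^k).\tag{6}$$

**Step 5: links between orbits.** Choose $\rho_0>0$ and a rational $\tau$ such that the following set has positive intensity: the red points with $\rho\ge\rho_0$ whose $M$-edge has marks $s<\tau<t$. By Jensen's inequality, a typical point of this set sees at least a constant times $L^k$ such points in $B_L$, in expectation. By (6), some of them lie on other orbits.

So for some $\Lambda$ there is a positive intensity of *links*. These are pairs $x,x'$ on distinct infinite orbits, at distance at most $\Lambda$, each with at most $\Lambda$ red points within that distance, and with

$$c(x',Mx)+c(x,Mx')-c(x,Mx)-c(x',Mx')\le\Lambda.$$

**Step 6: long cycles of bounded weight.** An arc $x\to x'$ through $y\in\{Mx,M'x\}$ has weight $c(x',y)-c(x,y)$. The forward arc $x_j\to x_{j+1}$ and the backward arc $x_{j+1}\to x_j$, both through $y_j$, have opposite weights. A cycle is a closed sequence of arcs visiting distinct red points. By (4), its weight is nonnegative.

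On an infinite orbit, let $D_i(x)$ be the infimum weight of cycles containing all forward arcs from $\Pi^{-i}x$ to $\Pi^ix$. Then $D_i$ increases to a limit $D$, and $D\circ\Pi=D$. We claim that $D<\infty$ with positive probability.

Otherwise, for some $i$, a positive intensity of links have $D_i(\Pi^ix)>2k\Lambda$ at both endpoints $x$. In $B_R$, greedily select a fixed fraction of them so that any two endpoints on one orbit are more than $2i$ steps apart.

Form a multigraph whose vertices are the maximal runs of infinite orbits inside $B_R$ and whose edges are the selected links. It has $O_P(R^{k-1})$ vertices. With probability bounded away from zero, it has order $R^k$ edges. Since $(k-1)(1+1/k)<k$, (T4) gives a cycle with at most $2k$ links.

Expand it along the runs, in both orientations. The two weights are nonnegative and sum to at most $2k\Lambda$. One orientation takes $2i$ forward steps from a selected endpoint, which is a contradiction.

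**Step 7: moving the root.** Fix a small $z\ne0$, and include in the limit the system with the root moved by $z$. After recentering, it has the same law as the original. By (I2), there is an event of positive probability on which the matchings agree, the orbit is infinite, and $D<\infty$. We work on this event.

Every cycle through the forward arcs $x_{-1}\to x_0\to x_1$ changes weight by the same amount,

$$\Delta=c(x_0+z,y_{-1})-c(x_0,y_{-1})-c(x_0+z,y_0)+c(x_0,y_0).$$

This is a nonconstant affine function of the position of $y_0$, so $\Delta\ne0$ almost surely. The moved system thus has $D^z=D+\Delta\ne D$.

On the other hand, fix $\eta>0$ and take $i$ large. By invariance under re-rooting, $D^z\le D_i^z(x_j)+\eta$ outside an event of arbitrarily small probability, uniformly in $j$. As $j\to\infty$, a cycle attaining $D_i(x_j)$ within $\eta$ avoids $x_0$ with probability tending to one. Indeed, after re-rooting at $x_j$ it is a fixed finite cycle, and $x_0$ recedes along the orbit.

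Such a cycle has the same weight in both systems. Therefore $D^z\le D+2\eta$. By symmetry $D^z=D$, a contradiction. $\square$

### C.4 Matching Inside a Box

Multiply the intensities in $\omega$ by $\theta\ge1$, and give each point mass $1/\theta$. In $B=[0,R]^k$, with $R$ an integer, delete random excess points until each color has equal red and blue counts. Let $\xi,\zeta$ be the retained measures. Define

$$\mathcal N=\min_p\int(c+b\log p)\,p\,d\xi\,d\zeta$$

over densities $p$ of couplings of $\xi$ and $\zeta$. The coupling need not respect colors.

**Lemma C.2.**

(a) For bounded $b$, $\mathbb E\mathcal N\le CR^k$, uniformly in $a,R,\theta$.

(b) If $\theta=1$, then $\limsup_RR^{-k}\mathbb E\mathcal N\le e_b(a)$.

(c) If $b=1$ and $\pi\in\Gamma(\mu_a,\nu_a)$, then $\limsup_R\limsup_\theta R^{-k}\mathbb E\mathcal N\le H(\pi|K_a)$.

*Proof.* **Step 1: a reference coupling.** Fix $q\in(2,k/2)$. Let $S\subset B$ be a union of unit cubes. Consider equally many red and blue points of one color, uniform in $S$, with mass $m_0$ on each side.

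Let $X,Y$ be the $W_q$-optimal maps from normalized Lebesgue measure on $S$ to these points. Couple $X(v)$ with $Y(v')$, where $v,v'$ are independent and uniform in a common unit cube. This coupling has density at most $|S|/m_0$. By (T1), its expected cost is at most

$$C\big(m_0+R^2m_0^{1-2/k}\big).\tag{7}$$

Taking $S=B$ in each color proves (a).

For (b) and (c), we may assume that every color present on the ray has mass comparable to $R^k$. The complementary event contributes an exponentially small amount. Constants may now depend on $a$.

**Step 2: compactness of dual solutions.** Put $z=\varphi(x)-\psi(y)-c(x,y)$. By duality, $\mathcal N$ is the supremum of

$$\mathcal D(\varphi,\psi)=\int\varphi\,d\xi-\int\psi\,d\zeta-\int T_b(z)\,d\xi d\zeta.$$

Choose a pair within $1$ of the supremum, and optimize the additive constant in $\varphi$. Then $\int T_b(z)=b|\xi|$. Since $z_+^2\le CbT_b(z)$, we get

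$$\int z_+^2\,d\xi d\zeta\le CR^k.\tag{8}$$

In each color, let $f=\varphi\circ X$ and $f'=\psi\circ Y$. For $v,v'$ in equal or adjacent unit cubes, $f(v)-f'(v')\le c+z_+$. By (T1) and (8), the right side is uniformly integrable with respect to expectation and spatial averaging.

Also $\int\varphi\,d\xi-\int\psi\,d\zeta\ge-1-\int T_b(-c)$, whose expectation is at least $-CR^k$ by (3). Together these bounds show that the expected integral of $|f(v)-f'(v')|$ over same-cube pairs is $O(R^k)$. So the cube averages of $f$ have discrete gradient of expected $\ell^1$ norm $O(R^k)$.

Divide $B$ into $j^k$ nearly equal boxes. The discrete Poincaré inequality gives a function $f_j$, constant on each box, with

$$R^{-k}\,\mathbb E\int_B\big(|f-f_j|+|f'-f_j|\big)\le C(1+R/j).\tag{9}$$

**Step 3: truncation.** For $j=1$, this gives one constant for each color, which we call its center. Let $\Psi$ vanish at zero, have slope one within distance $\Lambda R$ of the centers, and have slope zero elsewhere. Put $\tilde\varphi=\Psi\circ\varphi$ and $\tilde\psi=\Psi\circ\psi$. These potentials are bounded by $C\Lambda R$, and $\tilde z_+\le z_+$.

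Call a point atypical if its potential is more than $\Lambda R/2$ from its center. By (9), the expected fraction of atypical points is $O(1/\Lambda)$. Evaluate the linear part of $\mathcal D$ through the reference coupling. Truncation loses at most the integral of $c+z_+$ over pairs with an atypical point.

For $b>0$, the term $T_b$ can increase only where $\varphi<\psi$, and there its new value is at most $T_b(-c)$. If moreover $x$ is typical, then either $z$ is unchanged or $\tilde\varphi-\tilde\psi\le-\Lambda R/2$. By (3) and uniform integrability, the total expected loss in $\mathcal D$ is $o_\Lambda(1)R^k$.

**Step 4: testing against a stationary kernel.** In case (b), let $p^*$ be the average of a minimizing plan and its reflection under $v\mapsto-v$. In case (c), assume $H(\pi|K_a)<\infty$ and let $p^*=(d\pi/dK_a)e^{-c}$.

In both cases, $p^*$ is stationary and reflection symmetric. It has finite mean displacement, and its energy per unit volume is the claimed bound. Its row and column sums equal one in (b). In (c), they tend to one in $L^1$ as $\theta\to\infty$.

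Let $\chi_0\in C_c^\infty((0,1)^k)$ take values in $[0,1]$ and equal one outside a boundary layer of volume $\eta$. Let $[x]$ be the center of the unit cube containing the position of $x$, and put $\chi(x)=\chi_0([x]/R)$. By (1),

$$\begin{aligned}\mathcal D(\tilde\varphi,\tilde\psi)\le{}&\int\chi(x)(c+b\log p^*)p^*\,d\xi d\zeta+\int(\chi(x)-\chi(y))\tilde\psi(y)p^*\,d\xi d\zeta\\&+\int(1-\chi)\tilde\varphi\,d\xi-\int(1-\chi)\tilde\psi\,d\zeta+\mathrm{Err}.\end{aligned}\tag{10}$$

Here $\mathrm{Err}$ is $C\Lambda R$ times the marginal error of $p^*$ on the support of $\chi$. Deleted points have expected mass $O(R^{k/2})$. Edges from that support to the outside of $B$ have expected mass $o(R^{k-1})$, by the first moment bound. So $\mathbb E\,\mathrm{Err}=o(R^k)$, after sending $\theta\to\infty$ in case (c).

The first integral has expectation at most $R^k$ times the claimed bound, plus $(C\eta+o(1))R^k$.

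In the second integral, Taylor's formula and dominated convergence reduce the integrand at $y$ to

$$R^{-1}\tilde\psi(y)\,\nabla\chi_0([y]/R)\cdot\mathcal J(y),$$

where $\mathcal J(y)$ is the sum of $\theta^{-1}p^*(x,y)([x]-[y])$ over all red points. The field $\mathcal J$ is integrable and $\mathbb Z^k$-stationary. By reflection, it has mean zero in each color.

By (9), replacing the bounded function $\tilde\psi/R$ by the step function $\Psi(f_j)/R$ costs $o_j(1)R^k$. The sum of $\mathcal J$ over any fixed macroscopic sub-box is $o(R^k)$ in $L^1$. This follows from the ergodic theorem in (b), and from the law of large numbers in $\theta$ and periodicity in (c). So the second integral is negligible.

Finally, $1-\chi$ is an average of indicators of unions $S$ of unit cubes with $|S|\le2\eta R^k$. Balance each color within $S$, at cost $O(\Lambda R^{1+k/2})$, and use the reference coupling on $S$. We have $\tilde\varphi-\tilde\psi\le c+z_+$. By (7), (8) and Cauchy–Schwarz, the remaining two integrals in (10) contribute at most

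$$C\big(|S|+R^2|S|^{1-2/k}+|S|^{1/2}R^{k/2}\big)+o(R^k)\le(C\eta^{1/2}+o(1))R^k.$$

Let $R\to\infty$, $j\to\infty$, $\eta\to0$ and $\Lambda\to\infty$, in that order. $\square$

### C.5 Upper Bound for the Samples

Take $\ell=n^{-1/k}$ if $b<\infty$, and $\ell=\sqrt{\beta_n}$ if $b=\infty$. For a continuous function $G(x,y)\in[0,1]$, define

$$\Phi_n(h)=\ell^{-2}\min_{\gamma\in\Gamma(\mu_n,\nu_n)}\Big\{\int(r+h\ell^2G)\,d\gamma+\beta_nH(\gamma|\mu_n\otimes\nu_n)-k\beta_n\log(1/\ell)\Big\}.$$

Since $k>4$, we have $n^{-1/2}=o(\ell^2)$. By (T5) and McDiarmid's inequality, $\Phi_n(h)-\mathbb E\Phi_n(h)\to0$ in probability. By (T5), we may also add or delete $O(\sqrt n)$ points. In particular, we may use Poisson samples.

**Lemma C.3.** For every $b\in[0,\infty]$, $\limsup\mathbb E\Phi_n(0)\le E_b$.

*Proof.* If $b=\infty$, use (T5) to reduce the sample size to $\theta\ell^{-k}$ for a fixed $\theta$, keeping $\beta_n$ and $\ell$. If $b<\infty$, put $\theta=1$. In both cases $n\ell^k=\theta$, and $\beta_n/\ell^2\to\bar b$, where $\bar b=1$ or $\bar b=b$ respectively. Giving each point mass $1/\theta$, the objective becomes

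$$\ell^k\int\big(r/\ell^2+(\beta_n/\ell^2)\log p\big)p\,d\xi d\zeta.$$

**Step 1: blocks.** Divide the charts into cubes of side $R\ell$. A *block* consists of the rays with labels in one cube. Balance each color in each block, and couple the retained points optimally within the block.

By Lebesgue differentiation in $L^1(ds)$, for almost every $a$, the rescaled colored intensities of the block containing $a$ converge in total variation to those of ray $a$. The rescaled costs converge to $c$. This is Lemma 2.2(b) for $s<t$, and follows from $r\ge s-t$ for $s>t$.

For fixed $R$ and $\theta$, Lemma 2.2(d) bounds the second moments of the block values. Thus the blocks contribute $\int_AR^{-k}\mathbb E\mathcal N\,da+o(1)$, at temperature $\bar b$.

**Step 2: excess points.** Fix a color $(D,D')$. Its excess points are independent across blocks. Their expected number is at most $Cn(\theta R^k)^{-1/2}$, and the expected sum of the squared block counts is at most $Cn$.

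By symmetry, the red and blue excesses in a block have the same expected size. Their mean measures are therefore the marginals of a measure concentrated on $\{r=0\}$.

Delete $O(\sqrt n)$ points to balance the totals, and match the rest optimally for $r$. Up to $O(\sqrt n)$, the cost is

$$\sup_{\phi\ 1\text{-Lipschitz},\ \phi(0)=0}\Big[\sum_{\rm blue}(\phi-u)-\sum_{\rm red}(\phi-u)\Big].$$

Choose a $k$-dimensional cube $S$, at positive distance from $D$ and $D'$, that meets every segment between them. Define

$$w(z)=\inf_{x\in D}\{\phi(x)+|z-x|\},$$
$$\varphi_w(x)=\max_{z\in S}\{w(z)-|z-x|\},\qquad\psi_w(y)=\min_{z\in S}\{w(z)+|y-z|\}.$$

Then $\varphi_w\le\phi$ on $D$, $\psi_w\ge\phi$ on $D'$, and $\psi_w(y)-\varphi_w(x)\le|x-y|$. Replace $\phi$ by this pair. For each fixed $w$, the resulting sum has nonpositive mean.

The functions $w$ are uniformly Lipschitz and semiconcave on $S$, so (T2) applies. The maps $w\mapsto\varphi_w,\psi_w$ are sup-norm contractions. Symmetrization over blocks and Dudley's bound, truncated at scale $\eta$, bound the expected supremum by

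$$C\big(\eta n(\theta R^k)^{-1/2}+\sqrt n\,\eta^{1-k/4}\big).$$

Take $\eta=R^2\ell^2$. A matching has density $p=\theta$, so altogether

$$\limsup\mathbb E\Phi_n(0)\le\int_AR^{-k}\mathbb E\mathcal N\,da+C(\theta R^k)^{-1/2}(R^2+\log\theta).\tag{11}$$

For $b<\infty$, let $R\to\infty$ and apply Lemma C.2(a,b) with the reverse Fatou lemma.

For $b=\infty$, disintegrate any coupling of finite $H(\cdot|K)$ along rays. Let $\theta\to\infty$ and then $R\to\infty$, and apply Lemma C.2(a,c). $\square$

### C.6 Lower Bound for the Samples

For $b<\infty$, let $E_b(h)=\int e(h)\,da$, where the problem on ray $a$ uses $g=G\circ(Z_a\times Z_a)$. Let $E_\infty(h)=\inf_{\gamma\in\Gamma(\mu,\nu)}\{H(\gamma|K)+h\gamma(G)\}$.

**Lemma C.4.** For $h\ge0$, $\liminf\mathbb E\Phi_n(h)\ge E_b(h)$.

*Proof.* Fix $\eta>0$. By Lusin's theorem, choose compact subsets of the charts on which the ends of $I_a$ are continuous. Let $\mathcal G$ consist of the points on these rays with $\vartheta\ge\vartheta_0$. We arrange that $\vartheta_0>0$ and $(\mu+\nu)(\mathcal G^c)\le\eta$.

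The set $\mathcal G$ is compact. On it, $r$ is bounded away from zero between different charts. Lemma 2.2(e) gives

$$\int e^{-r(x,y)/t}\,d\nu(y)\le C(t/\vartheta(x))^{k/2},\qquad\log_+(1/\vartheta)\in L^2(\mu+\nu),\tag{12}$$

and the symmetric bound for $\mu$.

**Case $b<\infty$.** Put $b_n=\beta_n/\ell^2$. The optimal plan gives a substochastic kernel $m$ between Poisson samples, with $O(\sqrt n)$ unmatched mass in expectation. Use blocks of side $R\ell$. Call a point good if it lies in $\mathcal G$ and its label is at least $\sqrt R\,\ell$ from the block boundary.

Pairs within a block give a competitor for that block's problem with penalty $\lambda$. Hence $n\Phi_n(h)$ is at least the sum of the penalized block values, plus

$$\sum_{\text{pairs in different blocks}}(r/\ell^2-\lambda+b_n\log m)\,m,$$

up to an expected error $o(n)$.

For pairs with a point that is not good, apply the second inequality in (1) to that point's row or column. By (12) and Jensen's inequality, their expected contribution is at least $-C(1+\lambda)n(\eta+R^{-1/2})^{1/2}$.

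For two good points in different blocks, Lemma 2.2(d) gives $r/\ell^2\ge c_\eta R$ for large $n$. Each such term is at least $-T_{b_n}(\lambda-r/\ell^2)$. By (12), their expected total is at least $-o_R(1)n$.

As in Appendix C.5, the expected block values converge to $R^kV_{\lambda,R}(h)$ for almost every $a$. By (3), $V_{\lambda,R}$ is uniformly bounded below. Let $R\to\infty$, $\eta\to0$ and $\lambda\to\infty$, and apply Fatou's lemma and Lemma C.1.

**Case $b=\infty$.** By (T5), $\mathbb E\Phi_n(h)$ is at least the population value

$$\min_{\gamma\in\Gamma(\mu,\nu)}\{H(\gamma|K_\beta)+h\gamma(G)\},\qquad K_\beta=\beta^{-k/2}e^{-r/\beta}\mu\otimes\nu,\quad\beta=\beta_n.$$

On $\mathcal G\times\mathcal G$, $K_\beta$ converges weakly to $K$. To see this, substitute $a'=a+\sqrt\beta\,v$. Lemma 2.2(b) gives the limit of the exponent, Lemma 2.2(d) gives Gaussian domination, and translations are continuous in $L^1$.

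By (1) and (12), the part of any coupling outside $\mathcal G\times\mathcal G$ contributes at least $-C\sqrt\eta$ to the entropy. Let the minimizers converge along a subsequence to $\gamma$. Their restrictions to $\mathcal G\times\mathcal G$ converge, along a further subsequence, to some $\gamma^\eta\le\gamma$ of mass at least $1-\eta$.

Lower semicontinuity of entropy bounds the lower limit of the values by $H(\gamma^\eta|K)+h\gamma(G)-C\sqrt\eta$ from below. Now let $\eta\to0$. $\square$

In particular, $E_\infty$ is finite, by (11) and Lemma C.2(a). Its minimizer exists by compactness and is unique by strict convexity.

### C.7 Proof of Theorem 4.1

We have

$$\liminf_{h\downarrow0}\frac{E_b(h)-E_b}{h}\ge\gamma_b(G).$$

For $b<\infty$, this follows from Lemma C.1, Theorem 3.2 and Fatou's lemma. For $b=\infty$, it follows from compactness and uniqueness of $\gamma_\infty$.

Lemmas C.3 and C.4, with concentration, give $\Phi_n(0)\to E_b$ and $\Phi_n(h)\ge E_b(h)-o_P(1)$. Since

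$$\Phi_n(h)\le\Phi_n(0)+h\,\hat\gamma_{n,\beta_n}(G),$$

we obtain $\hat\gamma_{n,\beta_n}(G)\ge\gamma_b(G)-o_P(1)$. Applying this also to $1-G$ proves weak convergence.

The expansions follow from $\Phi_n(0)\to E_b$ and $\int u\,d(\nu_n-\mu_n)=W_{\rm M}(\mu,\nu)+O_P(n^{-1/2})$.

The population values satisfy the same two bounds as in the case $b=\infty$, by (T5) and the proof of Lemma C.4. So the same argument gives $\gamma_\beta^*\to\gamma_\infty$.

Finally, let $b_j\to b$ with each $b_j$ finite. Choose $n_j$ so large that $\beta=b_jn_j^{-2/k}$ tends to zero, and the empirical coupling is within $1/j$ of $\gamma_{b_j}$ with probability at least $1-1/j$. These empirical couplings converge to $\gamma_b$, so $\gamma_{b_j}\to\gamma_b$. $\square$

### C.8 Proof of Proposition 3.4

Let $\alpha$ be a smooth law with mass $1-\eta$ in $[-2,-1]$ (*near* marks) and mass $\eta$ in $[-L-1,-L]$ (*far* marks). Let $\alpha'$ be its mirror image. Take $\mu=\varrho\otimes\alpha$ and $\nu=\varrho\otimes\alpha'$, where $\varrho$ is a smooth compactly supported density on $\mathbb R^k$.

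The rays are vertical, and $c=|v-v'|^2/(2(t-s))$. By scaling, it suffices to treat unit intensity. Label each point by whether it is far. If a coupling gives far-far pairs mass $p$, its concept shift is $2(\eta-p)$.

**Step 1: the entropic plan.** On each ray, its density has the Schrödinger form $(t-s)^{k/2}F_1(s)F_2(t)$. Comparing the four pairs of mark types gives $p_\infty\ge C^{-1}L^{-k/2}(\eta-p_\infty)^2$. Thus $p_\infty\ge c_\eta L^{-k/2}$.

**Step 2: the sampling plan.** Take an optimal stationary matching that is a limit of box optimizers, as in Appendix C.3. No swap of two partners improves it, and its mean cost is bounded uniformly in $L$.

A far-far edge has a velocity $w=(v'-v)/(t-s)$, and crosses mark zero at $o=v-sw$. Its cost is at least $L|w|^2$. So edges with $|w|>L^k$ have intensity $O(L^{-2k})$.

For any other far-far edge, apply the shear $(v,s)\mapsto(v-o-sw,s)$ to all points. This adds to $c$ a function of $x$ plus a function of $y$, so it preserves the swap inequality. Both ends of the edge now have position zero. Every other edge $((\tilde v,\tilde s),(\tilde v',\tilde t))$ satisfies

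$$\frac{|\tilde v'-\tilde v|^2}{\tilde t-\tilde s}\le\frac{|\tilde v'|^2}{\tilde t-s}+\frac{|\tilde v|^2}{t-\tilde s}.$$

Consider a near red point with $|\tilde v|\le\sqrt L$, for large $L$. If its partner is near, this inequality gives $|\tilde v'-\tilde v|\le5$. If its partner is far, it gives $|\tilde v'|\le6\sqrt L$.

Round $(o,w)$ to a grid of mesh $L^{-2}$. In the rounded frame, the following must hold: the number of near red points within $\sqrt L/2$ of the origin that have no near blue point within distance $6$ is at most the number of far blue points within $7\sqrt L$ of the origin.

A fixed shear preserves the Poisson law. The first count dominates a sum of independent indicators, taken over separated unit cubes, with mean at least $c_kL^{k/2}$. The second is Poisson with mean $C_k\eta L^{k/2}$. Fix $\eta$ small enough. The event then has probability at most $e^{-L^{k/2}/C}$.

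For $o$ in a unit cube and $|w|\le L^k$, there are polynomially many grid frames. The number of such edges is at most the number of red points in a ball of polynomial radius. A union bound and Cauchy–Schwarz give $p_0=O(L^{-2k})$. Hence $p_0<p_\infty$ for large $L$. $\square$

### C.9 Proofs of Theorem 4.2 and Corollary 4.3

Given the covariates, changing one label changes $\hat S_{Cpt}$ by $O(1/n)$. Hence $\hat S_{Cpt}=\int F\,d\hat\gamma_{n,\beta_n}+O_P(n^{-1/2})$.

Approximate the two label kernels by continuous kernels, in mean $W_{\rm M}$ distance under $\mu$ and $\nu$. The resulting error in $F$ is bounded by a function of $x$ plus a function of $y$, each of small mean. This controls the error under every coupling, population or empirical. Theorem 4.1 now gives part (a).

The same approximation gives $\int F\,d\gamma_\beta^*\to\int F\,d\gamma_\infty$, which proves sufficiency in (b).

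For necessity, suppose that $\beta_nn^{2/k}\to b<\infty$ along a subsequence. In the example of Proposition 3.4, continuity gives $S_{Cpt}^{\gamma_{b'}}\ne S_{Cpt}^{\gamma_\infty}$ for all small $b'\ge0$. Dilating both laws by a factor $\Lambda$ is equivalent to replacing $\beta$ by $\beta/\Lambda$. For large $\Lambda$, the estimator is therefore inconsistent on the dilated example.

For Corollary 4.3, the expansion is Theorem 4.1 with $\beta_n=0$. We have $E_0>0$ because the minimum defining $e_0(a)$ is attained and every edge has positive cost.

Since the densities are bounded, balls of radius $C^{-1}n^{-1/d}$ around one half-sample cover mass at most $1/2$ when $C$ is large. So both within-domain distances are at least a constant times $n^{-1/d}$, with probability tending to one. They also tend to zero. The squared cross-domain distances equal $W_{\rm M}(\mu,\nu)^2+O_P(n^{-2/k})$. Subtracting and taking the square root proves the claim. $\square$
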